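\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{property}{Property}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\ADV}{\mathtt{ADV}_{\mathtt{MIA}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Tr}{\mathcal{T}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}
\DeclareMathOperator{\tr}{tr}

\title{On the Optimal Membership Advantage Against\\ Stable Minibatch Training}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sebag et al.\ (2025) bound the advantage of threshold membership inference attacks by the product of a stability constant and a density bound, and apply the result to private GANs and diffusion models. We strengthen this guarantee for noisy minibatch training. Our bound covers every attack, asks only that each single update be uniformly stable, and holds at every noise level. In finite dimension, the product of stability and density enters only through a logarithm. The main tool is a Bennett-type inequality that bounds membership advantage by the information released about the minibatches. For DP-SGD with $m$ records, $T$ steps, expected batch size $b$, dimension $d$ and noise multiplier $z\ge1$, the worst-case advantage has exact order $\min\{1,\sqrt{Tb\min(d,b/z^2)}/m\}$, and in the upper bound $\min(d,b/z^2)$ can be replaced by the effective dimension of the gradients. General stable updates can leak more by a logarithmic factor, which we determine. We also find the exact order at low noise, where a different rate appears.
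\end{abstract}

\section{Introduction}

Generative models for sensitive data are commonly trained with differentially private stochastic gradient descent (DP-SGD) \citep{abadi}. A basic measure of the remaining risk is the advantage of a membership inference attack (MIA), which tries to tell a training record from a fresh one \citep{yeom}.

\citet{sebag} study this advantage through algorithmic stability. Their Theorem~1 gives $\ADV\le 2QL_s\beta$ for a $\beta$-uniformly stable learner, provided the attacker thresholds a score that is $L_s$-Lipschitz in the loss and has density at most $Q$. This leaves out trained classifiers and white-box attacks. It also requires stability of the whole training run, which is hard to establish for nonconvex losses. Privacy accounting avoids both restrictions, but it charges each record for the worst possible dataset. We ask: \emph{what is the largest advantage of any attack when each training step is stable?}

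We give an upper bound for all parameter values and show that it is optimal at both high and low noise. Let $q=b/m$ be the sampling rate, and let $\rho$ be the stability of one update divided by the noise scale. Up to a constant, $\rho$ is the product of stability and noise density. Theorem~\ref{thm:main} shows that every attack satisfies
\[
\ADV\le q\min\bigl\{17\,h^{-1}(u),\;3e^{\rho^2}\sqrt u\bigr\},\qquad
u=\frac{Td}{2b}\log\Bigl(1+\frac{2b\rho^2}{d}\Bigr),
\]
where $h(s)=(1+s)\log(1+s)-s$ is Bennett's function. The updates may be nonlinear functions of the batch and may be chosen adaptively. For DP-SGD, Theorem~\ref{thm:sgd} replaces $d$ by an effective dimension and removes the batch size from the logarithm. Theorem~\ref{thm:lower} gives matching attacks.

The gain over the general bounds that cover all attacks can be polynomial in $m$, as Table~\ref{tab} shows. Our hypotheses differ from those of \citet{sebag}: we use the minibatch structure of training, and our density bound concerns the injected noise. Property~\ref{prop:limit} shows that some such change is necessary.

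\begin{table}[h]
\centering
\begin{tabular}{lcc}
\toprule
 & $z=1,\ b=\sqrt m,\ T=m^{5/4}$ & $z=1/m,\ b=T=\sqrt m$\\
\midrule
Worst-case privacy accounting & $1$ & $1$\\
Mutual information & $1$ & $m^{-1/4}\sqrt{\log m}$\\
This paper (optimal) & $m^{-1/8}$ & $m^{-1/2}\log m/\log\log m$\\
\bottomrule
\end{tabular}
\caption{Order of the bound on the advantage of all attacks against DP-SGD, for fixed $d$ and $m\to\infty$.}
\label{tab}
\end{table}

\section{Background and Related Work}

\paragraph{Notations.}
The dataset $D=(x_1,\dots,x_m)$ is drawn i.i.d.\ from a distribution $\mathcal P$. We write $\TV$, $\KL$, $I(\cdot\,;\cdot)$ and $H$ for total variation, relative entropy, mutual information and differential entropy. Logarithms are natural and norms are Euclidean. The symbol $\asymp$ means equality up to absolute constant factors, and $c,c'>0$ are absolute constants that may change from line to line. The inverse $h^{-1}$ is taken on $[0,\infty)$. It is increasing and concave, with
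\[
h^{-1}(u)\asymp\sqrt u\quad(u\le2),\qquad h^{-1}(u)\asymp u/\log u\quad(u\ge2).
\]

\subsection{Differentially Private Minibatch Training}

Throughout, $0<q\le1/2$ and $b=qm\ge1$.

\begin{definition}[Minibatch procedure]
Let $\Tr_0$ be a random seed, independent of the data. At step $t=1,\dots,T$, the procedure draws fresh independent Bernoulli$(q)$ variables $\xi_{t,1},\dots,\xi_{t,m}$ and forms the batch $B_t=\{j:\xi_{t,j}=1\}$. It then draws $Y_t$ from a law that depends only on $\Tr_{t-1}$ and $(j,x_j)_{j\in B_t}$, and sets $\Tr_t=(\Tr_{t-1},Y_t)$. The trained model is a function of the \emph{transcript} $\Tr_T$.
\end{definition}

This is Poisson sampling, the scheme assumed by standard privacy accountants. DP-SGD with clipping norm $C$ and noise multiplier $z$ is the case
\begin{equation}\label{eq:sgd}
Y_t=\sum_{j\in B_t}g_{t,j}+zC\,Z_t,\qquad \|g_{t,j}\|\le C,\qquad Z_t\sim\mathcal N(0,I_d).
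\end{equation}
We allow the clipped gradient $g_{t,j}$ to be any measurable function of $(\Tr_{t-1},j,x_j)$. Thus the loss may be nonconvex and may change between steps, and the optimizer is arbitrary.

\subsection{Membership Inference Attacks}

\begin{definition}[Attacker advantage, \citealp{yeom}]
An attack is any possibly randomized map $\mathcal A(\Tr_T,x)\in\{0,1\}$. With $x\sim\mathcal P$ independent of everything else,
\[
\ADV=\frac1m\sum_{i=1}^m\Pp[\mathcal A(\Tr_T,x_i)=1]-\Pp[\mathcal A(\Tr_T,x)=1].
\]
\end{definition}

For fixed $D$, let $P_D$ be the law of the transcript, and let $P_{D^{\setminus i}}$ be its law when record $i$ is never sampled. Let $D^{(i)}$ be $D$ with $x_i$ replaced by $x$. Then $x_i$ is a fresh record for a run on $D^{(i)}$, so $\ADV\le m^{-1}\sum_i\E\,\TV(P_D,P_{D^{(i)}})$. The two runs can be coupled to agree until index $i$ is sampled. They also have the same law when that index is never sampled. These two facts give
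\begin{equation}\label{eq:reduce}
\ADV\le qT,\qquad \ADV\le\frac2m\sum_{i=1}^m\E\,\TV(P_D,P_{D^{\setminus i}}).
\end{equation}

\paragraph{Privacy accounting.}
\citet{mahloujifar} give the optimal worst-case membership bound for composed subsampled Gaussian mechanisms. For $z\ge1$ it has order $\min\{1,q\sqrt T/z\}$. \citet{ertan} give a closed-form calibration for random allocation. The per-instance analysis of \citet{thudi} adapts to the data, but for the update \eqref{eq:sgd} its one-step R\'enyi bound depends only on the norm of the target's gradient. The idea that the rest of the batch acts as additional noise appears in \citet{wang} and \citet{leemann}. Both use Gaussian approximations for large batches, which we do not need.

\paragraph{Information bounds.}
The generalization bound of \citet{xu} implies $\ADV\le\sqrt{I(D;\Tr_T)/(2m)}$, and \citet{pensia} bound this information by a Gaussian channel capacity at each step. \citet{steinke} condition on a larger sample and measure information about the selection variables, as we do for each batch. Closest to our approach is \citet{blanc}, who builds on the average leave-one-out stability of \citet{feldman}. For fixed-size subsamples and outputs in a finite set $\mathcal Y$, his information bound gives an advantage $O(\sqrt{Tb|\mathcal Y|}/m)$. For a quantized gradient, $|\mathcal Y|$ is exponential in $d$. Our Lemma~\ref{lem:bennett} charges a step only for its information, which is at most $\log|\mathcal Y|$, at the price of a second regime in which the bound grows almost linearly.

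\subsection{Algorithmic Stability}

A learner is $\beta$-uniformly stable if deleting one record changes its loss at any point by at most $\beta$ \citep{bousquet}. Sharp generalization bounds for this loss are now known \citep{nguyen}, but they do not control arbitrary tests of it. Indeed, under its own hypotheses, the theorem of \citet{sebag} admits neither a better constant nor an extension to all classifiers.

\begin{property}[Limits of stability of the final score]\label{prop:limit}
For every $\beta\in(0,1/2)$ there is a $\beta$-uniformly stable learner with $L_s=Q=1$ against which a threshold attack has advantage $2\beta$ and another classifier of the same score has advantage $1$.
\end{property}

\begin{proof}
See Appendix~\ref{app:limit}.
\end{proof}

Stability of a whole run is also difficult to verify. Lemma~2 of \citet{sebag} states an expected bound of order $T/m$ for DP-SGD with fixed-size batches and constant step size. Its proof takes the updates of two coupled runs to agree whenever the deleted record is not sampled. Once the iterates differ, that step needs a further hypothesis, such as the nonexpansiveness used by \citet{hardt}. We therefore impose stability on single updates, where clipping guarantees it.

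\begin{definition}[Stable updates]\label{def:stable}
A minibatch procedure has \emph{$\beta$-uniformly stable updates with noise $\sigma$} if $Y_t=U_t(B_t)+\sigma Z_t$ with fresh $Z_t\sim\mathcal N(0,I_d)$, where $U_t(B)\in\R^d$ is a function of $\Tr_{t-1}$ and $(j,x_j)_{j\in B}$ that always satisfies
\[
\|U_t(B)-U_t(B\setminus\{i\})\|\le\beta .
\]
We set $\rho=\beta/\sigma=\sqrt{2\pi}\,Q\beta$, where $Q$ now denotes the maximal density of a noise coordinate.
\end{definition}

For DP-SGD, $\beta=C$ and $\rho=1/z$.

\section{Stability-Based Analysis of MIA Risk for Arbitrary Attacks}

The argument has three parts. We first bound the effect of a record by the information released about its sampling indicators (Lemmas~\ref{lem:bennett} and~\ref{lem:smooth}). We then bound that information by stability (Theorem~\ref{thm:main}). Finally, we sharpen the estimate for sums of gradients (Lemma~\ref{lem:sum}, Theorem~\ref{thm:sgd}) and apply it to generative models.

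\subsection{Linking Batch Information to Membership}

The first lemma needs neither stability nor noise.

\begin{lemma}[Bennett-type amplification by subsampling]\label{lem:bennett}
Consider any minibatch procedure. Fix $D$ and $i$, and let $J_i=\sum_tI(\xi_{t,i};Y_t\mid\Tr_{t-1})$. Then
\[
\TV(P_D,P_{D^{\setminus i}})\le\tfrac{17}{2}\,q\,h^{-1}(J_i/q).
\]
\end{lemma}

\begin{proof}
All expectations refer to the run on $D$. Let $\pi_t=\Pp[\xi_{t,i}=1\mid\Tr_t]$ and $\Delta_t=\pi_t-q$. Since $\xi_{t,i}$ is independent of $\Tr_{t-1}$, the $\Delta_t$ are martingale differences. Put $\psi(s)=qh(s/q)$. We have $h\ge0$ and $h(s)\ge h(|s|)$ on $[-1,\infty)$, so
\begin{equation}\label{eq:budget}
J_i=\E\sum_t\Bigl[q\,h\Bigl(\frac{\Delta_t}{q}\Bigr)+(1-q)\,h\Bigl(\frac{-\Delta_t}{1-q}\Bigr)\Bigr]\ge\E\sum_t\psi(|\Delta_t|).
\end{equation}

Given the past, the law of $Y_t$ under $P_{D^{\setminus i}}$ is its law under $P_D$ conditioned on $\xi_{t,i}=0$. By Bayes' rule, the density of $P_{D^{\setminus i}}$ with respect to $P_D$ is therefore $M_T$, where
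\[
M_t=\prod_{s\le t}\frac{1-\pi_s}{1-q}=\prod_{s\le t}\Bigl(1-\frac{\Delta_s}{1-q}\Bigr).
\]
Let $\tau$ be the first time that $M_t\ge2$. Then $(1-M_T)_+\le|M_{\tau\wedge T}-1|$, because the right side is at least $1$ when $\tau\le T$. Hence
\[
\TV(P_D,P_{D^{\setminus i}})=\E(1-M_T)_+\le\E\Bigl|\sum_tw_t\Delta_t\Bigr|,\qquad
w_t=\frac{M_{t-1}\mathbf 1\{\tau\ge t\}}{1-q}\in[0,4],
\]
and $w_t$ is determined by $\Tr_{t-1}$.

If $J_i=0$, all $\Delta_t$ vanish. Otherwise let $a>0$ solve $\psi(a)=J_i$. We use the classical splitting into small and large increments, $\Delta_t'=\Delta_t\mathbf 1\{|\Delta_t|\le a\}$ and $\Delta_t''=\Delta_t-\Delta_t'$. Their conditional means sum to zero, so we may center both. Orthogonality for the small part and the triangle inequality for the large part give
\[
\E\Bigl|\sum_tw_t\Delta_t\Bigr|\le4\Bigl(\E\sum_t\Delta_t'^2\Bigr)^{1/2}+8\,\E\sum_t|\Delta_t''|.
\]
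On $(0,\infty)$ the ratio $h(s)/s$ increases by convexity, and $h(s)/s^2=\int_0^1\frac{1-v}{1+vs}\,dv$ decreases. Set $\vartheta=\E\sum_t\psi(|\Delta_t'|)/\psi(a)$. By these monotonicities and \eqref{eq:budget},
\[
\E\sum_t\Delta_t'^2\le\vartheta a^2,\qquad \E\sum_t|\Delta_t''|\le(1-\vartheta)a .
\]
Finally, $4\sqrt\vartheta+8(1-\vartheta)\le17/2$ and $a=qh^{-1}(J_i/q)$.
\end{proof}

The large increments come from steps that nearly identify a sampled record. Uniform stability limits their effect. For a procedure with stable updates, fix $D$ and $\Tr_{t-1}$, and define the update with half of its noise variance and the information it carries:
\[
V_t=U_t(B_t)/\sigma+Z_t/\sqrt2,\qquad \kappa_t=\sum_{i=1}^mI(\xi_{t,i};V_t).
\]
Thus $\kappa_t$ is a function of $D$ and $\Tr_{t-1}$.

\begin{lemma}[Amplification for stable updates]\label{lem:smooth}
Fix $D$, $i$ and $\Tr_{t-1}$. Let $p$ and $p_0$ be the conditional densities of $Y_t/\sigma$ under $P_D$ and $P_{D^{\setminus i}}$. Then
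\[
\KL(p\,\|\,p_0)\le4q\,e^{2\rho^2}I(\xi_{t,i};V_t).
\]
\end{lemma}

\begin{proof}
For $k\in\{0,1\}$, let $V^k$ be $V_t$ with $\xi_{t,i}$ set to $k$, and let $\mu_k$ be its density. Stability gives $\|V^1-V^0\|\le\rho$. Let $W\sim\mathcal N(0,I_d/2)$ be independent, with density $\gamma$. With $p_1=\mu_1*\gamma$, we have $p_0=\mu_0*\gamma$ and $p=(1-q)p_0+qp_1$. Put
\[
\Lambda=\int\frac{(\mu_1-\mu_0)^2}{\max(\mu_0,\mu_1)}.
\]
The function $F(s)=s\log s$ has $F''(s)=1/s$, so
\begin{equation}\label{eq:Lambda}
I(\xi_{t,i};V_t)=\int\bigl[qF(\mu_1)+(1-q)F(\mu_0)-F(q\mu_1+(1-q)\mu_0)\bigr]\ge\frac{q(1-q)}2\Lambda\ge\frac q4\Lambda .
\end{equation}
Let $f_k=(\mu_k-\mu_{1-k})_+$, so that $p_1-p_0=f_1*\gamma-f_0*\gamma$. Bayes' rule gives
\[
\frac{(f_k*\gamma)(y)}{p_0(y)}=\E\Bigl[\frac{f_k}{\mu_k}(V^k)\,\frac{\gamma(W+V^0-V^k)}{\gamma(W)}\Bigm|V^0+W=y\Bigr].
\]
For fixed $v$, the ratio $\gamma(W+v)/\gamma(W)$ has second moment $e^{2\|v\|^2}$. Conditional Jensen therefore yields $\int(f_k*\gamma)^2/p_0\le e^{2\rho^2}\int f_k^2/\mu_k$. Both convolutions are nonnegative, so
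\[
\int\frac{(p_1-p_0)^2}{p_0}\le e^{2\rho^2}\sum_{k=0}^1\int\frac{f_k^2}{\mu_k}=e^{2\rho^2}\Lambda .
\]
Since $h(s)\le s^2$ for $s\ge-1/2$, we get $\KL(p\|p_0)=\int p_0\,h\bigl(q(p_1/p_0-1)\bigr)\le q^2e^{2\rho^2}\Lambda$. Now apply \eqref{eq:Lambda}.
\end{proof}

\subsection{Stability Bound on the Advantage of Every Attack}

The indicators $\xi_{t,1},\dots,\xi_{t,m}$ are independent, so they must share the information in a single $d$-dimensional vector. This is the source of the gain over worst-case accounting.

\begin{theorem}[Membership advantage under stable updates]\label{thm:main}
Consider a minibatch procedure with $\beta$-uniformly stable updates and noise $\sigma>0$. For every data distribution and every attack,
\begin{equation}\label{eq:main}
\ADV\le q\min\bigl\{T,\;17\,h^{-1}(u),\;3e^{\rho^2}\sqrt u\bigr\},
\end{equation}
where
\begin{equation}\label{eq:u}
u=\frac{Td}{2b}\log\Bigl(1+\frac{2b\rho^2}{d}\Bigr)=\frac{Td}{2b}\log\Bigl(1+\frac{4\pi b\,Q^2\beta^2}{d}\Bigr).
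\end{equation}
If $\sigma Z_t$ is replaced by any independent noise with density at most $Q^d$ and total variance at most $d\sigma^2$, the first two bounds in \eqref{eq:main} hold with $u=\frac{Td}{2b}\log\bigl(2\pi eQ^2(\sigma^2+b\beta^2/d)\bigr)$.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

In \eqref{eq:u} we have $u\le T\rho^2$. For $\rho\le1$ the theorem thus implies $\ADV\le21\,Q\,q\beta\sqrt T$. This is a product of density and stability, as in \citet{sebag}, with the expected displacement $q\beta$ of one step accumulating as $\sqrt T$. It also has the order of the accounting bound. The full theorem improves on it by an unbounded factor as $b\rho^2/d\to\infty$.

The mutual information method gives $\sqrt{qu/2}$ if each step is charged the same capacity as in \eqref{eq:u}. Our bound is $O(q\sqrt u+qu)$ at every noise level. The first term is smaller by a factor of order $\sqrt q$, and the second has the order of the square of that bound.

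\subsection{An Effective-Dimension Bound for DP-SGD}

For DP-SGD, define the normalized covariance of the batch sum and its effective dimension by
\[
S_t=\frac{q(1-q)}{z^2C^2}\sum_{j=1}^mg_{t,j}g_{t,j}^\top,\qquad
d_t=\tr\bigl(S_t(I+S_t)^{-1}\bigr)\le\min\{d,\,b/z^2\}.
\]
The usual capacity estimate is $\kappa_t\le\frac12\log\det(I+2S_t)$, which grows with the large eigenvalues of $S_t$. For sums, each direction in fact contributes a bounded amount at a given noise level.

\begin{lemma}[Information in a noisy sum]\label{lem:sum}
For DP-SGD with any $z>0$,
\[
\kappa_t\le3\log\bigl(56(1+2/z^2)\bigr)\,d_t .
\]
\end{lemma}

\begin{proof}
See Appendix~\ref{app:sum}.
\end{proof}

\begin{theorem}[Membership advantage against DP-SGD]\label{thm:sgd}
For DP-SGD with any losses and any $z>0$, every attack satisfies \eqref{eq:main} with $\rho=1/z$ and
\[
u=\frac{3\log\bigl(56(1+2/z^2)\bigr)}{b}\sum_{t=1}^T\E\,d_t .
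\]
In particular, if $z\ge1$, then
\begin{equation}\label{eq:deff}
\ADV\le\frac{32}{m}\Bigl(b\sum_{t=1}^T\E\,d_t\Bigr)^{1/2}.
\end{equation}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

\subsection{Bounds for Private GANs and Diffusion Models}

In a DP-GAN \citep{bie}, place the latent codes in the seed $\Tr_0$. The generator and the gradients on generated samples are then functions of the transcript. What remains is \eqref{eq:sgd}, with $g_{t,j}$ the clipped discriminator gradient on a real record. In a DP diffusion model \citep{dockhorn}, place the diffusion noise levels and noise vectors of every pair $(t,j)$ in the seed. Then $g_{t,j}$ is the clipped gradient of the averaged denoising loss. Theorem~\ref{thm:sgd} thus applies to both families, and under spectral decay it does not depend on the size of the network.

\begin{corollary}[Gradients with a decaying spectrum]
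Let $z\ge1$ and $\nu>1$. Suppose that at every step the $k$-th largest eigenvalue of $(mC^2)^{-1}\sum_jg_{t,j}g_{t,j}^\top$ is at most $Ak^{-\nu}$ for all $k$. Then every attack on either model satisfies
\[
\ADV\le32\sqrt{\frac{\nu}{\nu-1}}\;\frac{\sqrt{Tb}}{m}\Bigl(\frac{Ab}{z^2}\Bigr)^{1/(2\nu)}.
\]
\end{corollary}

\begin{proof}
With $N=Ab/z^2$, we have $d_t\le\int_0^\infty\min\{1,Ns^{-\nu}\}\,ds=\frac{\nu}{\nu-1}N^{1/\nu}$. Apply \eqref{eq:deff}.
\end{proof}

\paragraph{What can separate the two families.}
Accounting gives the exponent $1/2$ on $b/z^2$, where the corollary gives $1/(2\nu)$. \citet{sebag} attribute the gap between the two families to the weights in the denoising loss and to the number of steps. In our bound the weights act only through the spectrum of the clipped gradients, and no choice of weights can push $d_t$ above $b/z^2$. We do not claim that one family always leaks more than the other.

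\section{Tightness of the Bounds}

Fix $m,q,T,d$ and $\rho$. Let $\mathsf A_{\rm stab}$ be the supremum of $\ADV$ over data distributions, attacks and procedures as in Definition~\ref{def:stable}. Let $\mathsf A_{\rm SGD}\le\mathsf A_{\rm stab}$ be the same supremum over procedures of the form \eqref{eq:sgd}, with $z=1/\rho$.

\begin{theorem}[Exact worst-case rates]\label{thm:lower}
Let $u$ be as in \eqref{eq:u}, and let $\bar u=Td\log(\rho)/b$.
\begin{enumerate}
\item[(i)] If $\rho\le1$, then
\[
\mathsf A_{\rm SGD}\asymp\min\Bigl\{1,\frac{\sqrt{Tb\min(d,b\rho^2)}}{m}\Bigr\}.
\]
\item[(ii)] If $\rho\le1$ or $u\le1$, then
\[
\mathsf A_{\rm stab}\asymp\min\Bigl\{1,\frac{\sqrt{Tbd\log(1+b\rho^2/d)}}{m}\Bigr\}.
\]
\item[(iii)] If $\bar u\ge2$ and $\rho\ge8\min\{\lceil\bar u\rceil,m\}$, then
\[
\mathsf A_{\rm SGD}\asymp\min\Bigl\{1,\;qT,\;\frac{q\bar u}{\log\bar u}\Bigr\}.
\]
If also $\rho\ge b$, the same holds for $\mathsf A_{\rm stab}$.
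\end{enumerate}
Each lower bound is attained by thresholding a scalar score computed from the transcript and the candidate record.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

Parts (i) and (ii) show that the logarithm in Theorem~\ref{thm:main} is necessary for general stable updates and absent for sums. Parts (ii) and (iii) show that both regimes of Bennett's function occur.

\section{Conclusion}

Uniform stability of single minibatch updates bounds the advantage of every membership attack, with no regularity assumption on the loss or the attack score. The bounds are optimal up to absolute constants whenever the noise scale is at least the sensitivity, and also at low noise in the range of Theorem~\ref{thm:lower}(iii). We have not determined the exact rate at intermediate noise. Our guarantees concern the average training record, so they do not replace differential privacy for outliers. Finally, our lower bounds use all iterates and step-dependent losses, and an attacker who sees only the final model may achieve less.

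\begin{thebibliography}{99}\small
\bibitem[Abadi et al.(2016)]{abadi} M. Abadi, A. Chu, I. Goodfellow, H. B. McMahan, I. Mironov, K. Talwar, L. Zhang. Deep learning with differential privacy. \emph{CCS}, 2016.
\bibitem[Ball(1989)]{ball} K. Ball. Volumes of sections of cubes and related problems. \emph{Geometric Aspects of Functional Analysis}, Lecture Notes in Math.\ 1376, 1989.
\bibitem[Bie et al.(2023)]{bie} A. Bie, G. Kamath, G. Zhang. Private GANs, revisited. \emph{TMLR}, 2023.
\bibitem[Blanc(2023)]{blanc} G. Blanc. Subsampling suffices for adaptive data analysis. \emph{STOC}, 2023. arXiv:2302.08661.
\bibitem[Bousquet and Elisseeff(2002)]{bousquet} O. Bousquet, A. Elisseeff. Stability and generalization. \emph{JMLR}, 2002.
\bibitem[Dockhorn et al.(2023)]{dockhorn} T. Dockhorn, T. Cao, A. Vahdat, K. Kreis. Differentially private diffusion models. \emph{TMLR}, 2023.
\bibitem[Ertan and van Dijk(2026)]{ertan} M. B. Ertan, M. van Dijk. Closed-form noise calibration against membership inference for random-allocation DP-SGD. arXiv:2610.09651, 2026.
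\bibitem[Feldman and Steinke(2018)]{feldman} V. Feldman, T. Steinke. Calibrating noise to variance in adaptive data analysis. \emph{COLT}, 2018.
\bibitem[Hardt et al.(2016)]{hardt} M. Hardt, B. Recht, Y. Singer. Train faster, generalize better: Stability of stochastic gradient descent. \emph{ICML}, 2016.
\bibitem[Leemann et al.(2023)]{leemann} T. Leemann, M. Pawelczyk, G. Kasneci. Gaussian membership inference privacy. \emph{NeurIPS}, 2023. arXiv:2306.07273.
\bibitem[Mahloujifar et al.(2022)]{mahloujifar} S. Mahloujifar, A. Sablayrolles, G. Cormode, S. Jha. Optimal membership inference bounds for adaptive composition of sampled Gaussian mechanisms. arXiv preprint, 2022.
\bibitem[Nguyen-Cung and Nguyen(2026)]{nguyen} T. Nguyen-Cung, B. T. Nguyen. Logarithmic-free moment and generalization bounds for uniformly stable algorithms. arXiv:2608.09870, 2026.
\bibitem[Pensia et al.(2018)]{pensia} A. Pensia, V. Jog, P.-L. Loh. Generalization error bounds for noisy, iterative algorithms. \emph{ISIT}, 2018.
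\bibitem[Rudelson and Vershynin(2015)]{rudelson} M. Rudelson, R. Vershynin. Small ball probabilities for linear images of high-dimensional distributions. \emph{IMRN}, 2015.
\bibitem[Sebag et al.(2025)]{sebag} I. Sebag, J.-Y. Franceschi, A. Rakotomamonjy, A. Allauzen, J. Atif. On the MIA vulnerability gap between private GANs and diffusion models. arXiv preprint, September 2025.
\bibitem[Steinke and Zakynthinou(2020)]{steinke} T. Steinke, L. Zakynthinou. Reasoning about generalization via conditional mutual information. \emph{COLT}, 2020.
\bibitem[Thudi et al.(2024)]{thudi} A. Thudi, H. Jia, C. Meehan, I. Shumailov, N. Papernot. Gradients look alike: Sensitivity is often overestimated in DP-SGD. \emph{USENIX Security}, 2024. arXiv:2307.00310.
\bibitem[Wang et al.(2019)]{wang} Y.-X. Wang, B. Balle, S. Kasiviswanathan. Subsampled R\'enyi differential privacy and analytical moments accountant. \emph{AISTATS}, 2019. arXiv:1808.00087.
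\bibitem[Xu and Raginsky(2017)]{xu} A. Xu, M. Raginsky. Information-theoretic analysis of generalization capability of learning algorithms. \emph{NeurIPS}, 2017.
\bibitem[Yeom et al.(2018)]{yeom} S. Yeom, I. Giacomelli, M. Fredrikson, S. Jha. Privacy risk in machine learning: Analyzing the connection to overfitting. \emph{CSF}, 2018.
\end{thebibliography}

\appendix

\section{Proof of Property~\ref{prop:limit}}\label{app:limit}

Let $\mathcal P$ be uniform on $[0,1]$, and let both the loss and the score be
\[
s_D(x)=\beta|D|+\begin{cases}2\beta\lfloor x/(2\beta)\rfloor,&x\in D,\\ x,&x\notin D.\end{cases}
\]
Deleting a record lowers the first term by $\beta$ and raises the second by an amount in $[0,2\beta)$. The learner is therefore $\beta$-uniformly stable. The score of a fresh record is uniform on $[\beta m,\beta m+1]$, so $Q=1$. The event $s_D(x)\le\beta m$ has probability $2\beta$ for a member and $0$ for a non-member. The event $s_D(x)\in\beta m+2\beta\mathbb Z$ has probabilities $1$ and $0$. \qed

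\section{Proofs of Theorems~\ref{thm:main} and~\ref{thm:sgd}}\label{app:main}

\paragraph{From information to advantage.}
We show that \eqref{eq:main} holds for any $u$ with $\E\sum_t\kappa_t\le bu$. The bound $qT$ is in \eqref{eq:reduce}.

The output $Y_t/\sigma$ can be simulated by adding independent noise to $V_t$. Data processing thus gives $\E\sum_iJ_i\le bu$. By \eqref{eq:reduce}, Lemma~\ref{lem:bennett} and concavity of $h^{-1}$,
\begin{equation}\label{eq:J}
\ADV\le17q\,h^{-1}\Bigl(\frac1b\,\E\sum_iJ_i\Bigr)\le17q\,h^{-1}(u).
\end{equation}

The chain rule for relative entropy and Lemma~\ref{lem:smooth} give
\[
\frac1m\sum_i\E\,\KL(P_D\,\|\,P_{D^{\setminus i}})\le\frac{4qe^{2\rho^2}}m\,\E\sum_t\kappa_t\le4q^2e^{2\rho^2}u .
\]
By \eqref{eq:reduce} and the inequalities of Pinsker and Jensen, $\ADV\le\sqrt8\,qe^{\rho^2}\sqrt u$. This proves \eqref{eq:main}.

\paragraph{Stable updates.}
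Fix $D$ and $\Tr_{t-1}$, and let $S$ be the covariance of $U_t(B_t)/\sigma$. The Efron--Stein inequality, summed over coordinates, gives $\tr S\le mq(1-q)\rho^2\le b\rho^2$. The indicators are independent and the Gaussian maximizes entropy for a given covariance, so
\[
\kappa_t\le I(B_t;V_t)\le\frac12\log\det(I+2S)\le\frac d2\log\Bigl(1+\frac{2b\rho^2}d\Bigr).
\]
This yields \eqref{eq:u}.

A noise with density at most $Q^d$ has entropy at least $-d\log Q$. In that case the same argument gives, for fixed $D$ and past,
\[
\sum_iI(\xi_{t,i};Y_t)\le I(B_t;Y_t)\le\frac d2\log\bigl(2\pi e(\sigma^2+b\beta^2/d)\bigr)+d\log Q .
\]
The first inequality in \eqref{eq:J} holds for every minibatch procedure, and the last claim of Theorem~\ref{thm:main} follows.

\paragraph{DP-SGD.}
Lemma~\ref{lem:sum} gives the value of $u$ in Theorem~\ref{thm:sgd}. For $z\ge1$, the third bound in \eqref{eq:main} yields \eqref{eq:deff}, since $3e\sqrt{3\log168}<32$. \qed

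\section{Proof of Lemma~\ref{lem:sum}}\label{app:sum}

We show that deleting half of the summands loses little entropy. Deleting half of the data is also a step in \citet{blanc}. To bound the remaining entropy from below, we combine Fourier inversion with the Brascamp--Lieb inequality, a method used by \citet{ball} and \citet{rudelson}. We need the following form \citep{ball}. If unit vectors $e_j\in\R^k$ and weights $c_j>0$ satisfy $\sum_jc_je_je_j^\top=I_k$, then for nonnegative integrable functions $f_j$,
\begin{equation}\label{eq:BL}
\int_{\R^k}\prod_jf_j(\langle y,e_j\rangle)^{c_j}\,dy\le\prod_j\Bigl(\int_\R f_j\Bigr)^{c_j}.
\end{equation}

Drop the index $t$. Put $\lambda=q(1-q)$ and $v_j=\sqrt2\,g_j/(zC)$, so that $\|v_j\|^2\le2\rho^2$ and $\lambda\sum_jv_jv_j^\top=2S$. For $A\subseteq\{1,\dots,m\}$, let $X_A=\sum_{j\in A}\xi_jv_j+Z$. The full sum is $X=\sqrt2\,V$.

\paragraph{Deleting half of the records.}
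By independence,
\[
\sum_{i\notin A}I(\xi_i;X)\le I\bigl((\xi_i)_{i\notin A};X\bigr)=H(X)-H(X_A).
\]
Averaging over a uniformly random subset $A$ gives $\kappa\le2\bigl(H(X)-\E_AH(X_A)\bigr)$.

Let $\Pi$ be the projection onto the eigenspaces of $S$ with eigenvalue at least $1/2$. Identify its range with $\R^k$, and let $\Sigma\succeq I_k$ be the restriction of $2S$ to it. Let $r$ be the sum of the other eigenvalues of $2S$. The Gaussian entropy bound gives
\[
2H(X)\le\log\det\bigl(2\pi e(I+2S)\bigr)\le k\log(4\pi e)+\log\det\Sigma+(d-k)\log(2\pi e)+r .
\]
Next, $H(X_A)=H(\Pi X_A)+H(\Pi^\perp X_A\mid\Pi X_A)$. Conditioning the last term further on all the $\xi_j$ shows that it is at least $\frac{d-k}2\log(2\pi e)$. Hence
\begin{equation}\label{eq:half}
\kappa\le k\log(4\pi e)+\log\det\Sigma-2\E_AH(\Pi X_A)+r .
\end{equation}
If $k=0$ this reads $\kappa\le r$, and we may skip to the last step.

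\paragraph{Adding a small Gaussian.}
Put $w_j=\Pi v_j$ and discard the indices with $w_j=0$. Define
\[
\ell_j=w_j^\top\Sigma^{-1}w_j,\qquad c_j=\lambda\ell_j,\qquad e_j=\Sigma^{-1/2}w_j/\sqrt{\ell_j}.
\]
Then $\sum_jc_je_je_j^\top=I_k$ and $\sum_jc_j=k$. Let $G\sim\mathcal N(0,M)$ be independent, with $M=\sum_jc_jw_jw_j^\top$. Since $\tr M\le2\rho^2k$, data processing gives
\begin{equation}\label{eq:addG}
H(\Pi X_A+G)-H(\Pi X_A)=I(G;\Pi X_A+G)\le I(G;\Pi Z+G)\le\frac k2\log(1+2\rho^2).
\end{equation}

\paragraph{Bounding the density.}
Let $p_A$ be the density of $\Pi X_A+G$. The characteristic function $\varphi$ of $\xi_j$ satisfies $|\varphi(s)|^2=1-2\lambda(1-\cos s)$. Therefore
\[
\tfrac12\bigl(1+|\varphi(s)|\bigr)\le\exp\bigl(-\tfrac\lambda2(1-\cos s)\bigr).
\]
Apply Fourier inversion, bound the factor coming from $\Pi Z$ by $1$, and average over $A$:
\begin{align*}
\E_A\|p_A\|_\infty&\le(2\pi)^{-k}\int_{\R^k}\exp\Bigl(-\frac\lambda2\sum_j\bigl(1-\cos\langle\omega,w_j\rangle\bigr)-\frac12\omega^\top M\omega\Bigr)d\omega\\
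&=(2\pi)^{-k}(\det\Sigma)^{-1/2}\int_{\R^k}\prod_jf_j(\langle y,e_j\rangle)^{c_j}\,dy .
\end{align*}
Here $\omega=\Sigma^{-1/2}y$ and
\[
f_j(s)=\exp\Bigl(-\frac{1-\cos(\sqrt{\ell_j}\,s)}{2\ell_j}-\frac{\ell_js^2}2\Bigr).
\]
To integrate $f_j$, substitute $v=\sqrt{\ell_j}\,s$ and fold the line onto $[-\pi,\pi]$. On that interval $1-\cos v\ge2v^2/\pi^2$. Comparison with an integral gives $\sum_{n\in\mathbb Z}e^{-(v+2\pi n)^2/2}\le1+(2\pi)^{-1/2}$. Thus
\[
\int_\R f_j\le\frac{1+(2\pi)^{-1/2}}{\sqrt{\ell_j}}\int_\R e^{-v^2/(\pi^2\ell_j)}dv=\bigl(1+(2\pi)^{-1/2}\bigr)\pi^{3/2}<8 .
\]
By \eqref{eq:BL}, $\E_A\|p_A\|_\infty\le(4/\pi)^k(\det\Sigma)^{-1/2}$. Since $H(\Pi X_A+G)\ge-\log\|p_A\|_\infty$, Jensen's inequality gives
\begin{equation}\label{eq:entlow}
2\E_AH(\Pi X_A+G)\ge\log\det\Sigma-2k\log(4/\pi).
\end{equation}

\paragraph{Counting eigenvalues.}
Combining \eqref{eq:half}, \eqref{eq:addG} and \eqref{eq:entlow} with $64e/\pi<56$, we obtain
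\[
\kappa\le k\log\bigl(56(1+2\rho^2)\bigr)+r .
\]
Each eigenvalue $s$ of $S$ contributes $\min\{1,2s\}\le3s/(1+s)$ to $k+r$. Hence $k+r\le3d_t$, which proves the lemma. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\paragraph{Upper bounds.}
Part (i) follows from \eqref{eq:deff}, and part (ii) from Theorem~\ref{thm:main}. In part (iii) we have $\rho\ge16$, so the value of $u$ in Theorem~\ref{thm:sgd} is $O(\bar u)$. If $\rho\ge b$, so is the value in \eqref{eq:u}. The first two bounds in \eqref{eq:main} then give the claim.

\paragraph{Reduction to one step.}
Take $\sigma=1$ and $\beta=\rho$. In each construction a record has $T$ i.i.d.\ components. Step $t$ reads only the $t$-th components, treats the records symmetrically and ignores the past. The pairs formed by $Y_t$ and the candidate's $t$-th component are then i.i.d.\ over $t$, both for a member and for a non-member. We describe one step, and write $x_j$ for the component of record $j$. An update that is a sum of vectors of norm at most $\rho$ is DP-SGD on a linear loss.

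Suppose that a statistic $\chi(Y,x)\in\{-1,1\}$ has mean $0$ for a non-member and $\delta\ge0$ for a member. Then a majority vote over the steps has advantage at least
\begin{equation}\label{eq:majority}
c\min\{1,\delta\sqrt T\}.
\end{equation}
Indeed, after discarding at most one step we may assume $T=2n+1$. The function $p\mapsto\Pp[\mathrm{Bin}(T,p)>n]$ has derivative $T\binom{2n}{n}(p(1-p))^n$. This is nonnegative, and it is at least $c\sqrt T$ for $|p-1/2|\le1/(4\sqrt T)$.

\paragraph{Lower bound in (i).}
Let $x_j$ be uniform on $\{\pm d^{-1/2}\}^d$. Take $U(B)=\rho\sum_{j\in B}x_j$ and $\chi=\operatorname{sign}\langle Y,x\rangle$, which has mean $0$ for a non-member. For the member $x_1$ we have $\langle Y,x_1\rangle=\rho\xi_1+W$, where $W$ is symmetric and independent of $\xi_1$. Hence $\delta=q\,\Pp[|W|\le\rho]$.

The variance of $W$ is at most $v^2=1+b\rho^2/d$. Its characteristic function is
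\[
\varphi_W(\omega)=e^{-\omega^2/2}\bigl(1-q+q\cos^d(\rho\omega/d)\bigr)^{m-1},
\]
which is nonnegative because $q\le1/2$. On the interval $|\omega|\le1/\max\{\rho,v\}$ we have $\varphi_W\ge1/2$ and $1-\cos\rho\omega\ge\rho^2\omega^2/3$. Therefore
\[
\Pp[|W|\le\rho]\ge\E(1-|W|/\rho)_+=\int\varphi_W(\omega)\frac{1-\cos\rho\omega}{\pi\rho\omega^2}\,d\omega\ge\frac{\min\{1,\rho/v\}}{3\pi}.
\]
So, for every $\rho$,
\begin{equation}\label{eq:linear}
\delta\ge cq\min\bigl\{1,\rho,\sqrt{d/b}\bigr\}.
\end{equation}
With \eqref{eq:majority}, this proves (i).

\paragraph{Lower bound in (ii).}
Put $n=b/d$ and $N=n\rho^2$. For every $\rho$ we construct a stable update with
\begin{equation}\label{eq:target}
\delta\ge cq\min\bigl\{1,\sqrt{\log(1+2N)/n}\bigr\}.
\end{equation}
Then \eqref{eq:majority} gives advantage at least $c\min\{1,q\sqrt T,q\sqrt u\}$. This proves (ii), because either hypothesis implies $u\le T$.

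We fix a large absolute constant $w$, and then a large absolute constant $N_0$. If $\min\{n,N\}\le N_0$, then \eqref{eq:linear} already implies \eqref{eq:target}. Assume from now on that $n,N>N_0$.

A component consists of a uniform label $a\in\{1,\dots,d\}$ and $K$ independent uniform signs $s_1,\dots,s_K$. Let $W_{a,k}$ be the sum of $s_k$ over the batch records with label $a$. Let $k_a$ be the first index maximizing $W_{a,k}$, and let $\gamma_a\ge0$ be the difference between the two largest of these $K$ sums. Coordinate $a$ of the update encodes $k_a$, so deleting a record affects only one coordinate. There are two cases.
\begin{itemize}
\item If $\rho\ge N^{1/4}$, take $K=\lfloor\min\{\rho/w,e^n\}\rfloor$ and $U_a=wk_a$. This value lies in $[0,\rho]$, so the update is $\rho$-stable.
\item If $\rho<N^{1/4}$, so that $n>\sqrt N$, take $K=\lfloor N^{1/10}\rfloor$, $G=2wK/\rho$ and $U_a=wk_a\min\{1,\gamma_a/G\}$. A deletion changes $\gamma_a$ by at most $2$. If it leaves $k_a$ unchanged, $U_a$ moves by at most $2wK/G=\rho$. If it changes $k_a$, the gap is at most $2$ both before and after, so both values of $U_a$ lie in $[0,\rho]$.
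\end{itemize}
In both cases $K\ge2$ and $c\min\{n,\log N\}\le\log K\le n$.

The number $n_a$ of batch records with label $a$ is binomial with mean $n$, so $\Pp[n_a<n/2]\le4/n$. Given $n_a\ge n/2$, each difference $W_{a,k}-W_{a,k'}$ is a sum of $2n_a$ independent signs, and its atoms have mass at most $n^{-1/2}$. In the second case it follows that
\[
\Pp[\gamma_a<G]\le\frac4n+\frac{K^2(2G+1)}{\sqrt n}\le\frac4n+4wN^{-1/5}+N^{-1/20}.
\]
Let $\hat k_a$ be the element of $\{1,\dots,K\}$ nearest to $Y_a/w$. It equals $k_a$ whenever $U_a=wk_a$ and $|Z_a|<w/2$. In both cases, the choice of $w$ and $N_0$ thus makes $\eta=\Pp[\hat k_a\ne k_a]$ smaller than any prescribed absolute constant.

For a candidate $(a,s)$ take $\chi=s_{\hat k_a}$. It has mean zero for non-members and for records outside the batch. Summing over the $m$ training records gives $\delta=(d/m)\,\E W_{1,\hat k_1}$.

We use two standard estimates for $K\ge2$ independent sums of $l$ signs. Their maximum has mean at least $c\min\{l,\sqrt{l\log K}\}$, and the maximum of their squares has mean at most $c'l\log K$. Applying these conditionally on $n_1$, together with Cauchy--Schwarz, yields
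\[
\E W_{1,\hat k_1}\ge\E\max_kW_{1,k}-2\sqrt\eta\,\bigl(\E\max_kW_{1,k}^2\bigr)^{1/2}\ge(c-c'\sqrt\eta)\sqrt{n\log K}.
\]
Since $d/m=q/n$, a small enough $\eta$ gives $\delta\ge cq\sqrt{\log(K)/n}$, and \eqref{eq:target} follows.

\paragraph{Lower bound in (iii).}
Set
\[
R=\min\{\lceil\bar u\rceil,m\},\qquad L=\Bigl\lfloor\frac{\log(\rho/8)}{\log R}\Bigr\rfloor,\qquad p=\min\Bigl\{1,\frac{dL}{50b},\frac RT\Bigr\}.
\]
Here $R\ge2$ and $\rho\ge8R$, so $L\ge1$ and $L\ge\log\rho/(8\log R)$.

With probability $1-p$, a component is inactive and has gradient $0$. Otherwise it is a uniform triple $(a,l,k)$ in $\{1,\dots,d\}\times\{1,\dots,L\}\times\{0,\dots,R-1\}$, and its gradient is $\rho kR^{-l}$ times the $a$-th basis vector. The update is the sum of the gradients in the batch. Call a step a \emph{hit} if the candidate is active and the integer nearest to $R^lY_a/\rho$ is congruent to $k$ modulo $R$.

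For a candidate outside the batch, $k$ is independent of $Y$, so a hit has probability $p/R$. Now take an active candidate in the batch. It contributes $k$ to $R^lY_a/\rho$. For each $l'$, the expected number of other batch records with labels $(a,l')$ is at most $bp/(dL)\le1/50$. The remaining contributions are as follows.
\begin{itemize}
\item Records with $l'<l$ contribute multiples of $R$.
\item Another record with $l'=l$ is present with probability at most $1/50$.
\item Records with $l'>l$ contribute a nonnegative amount of mean at most $\frac1{50}\sum_{j\ge1}(R-1)R^{-j}=\frac1{50}$. It reaches $1/4$ with probability at most $4/50$.
\item The noise has standard deviation at most $R^L/\rho\le1/8$. Its absolute value reaches $1/4$ with probability less than $1/20$.
\end{itemize}
A hit therefore occurs with conditional probability at least $3/4$. Overall, a member has hit probability at least $(1-q)p/R+3qp/4\ge p/R+qp/4$.

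The attack declares membership if there is at least one hit. Since $p/R\le\min\{1/2,1/T\}$, its advantage is at least
\[
\Bigl(1-\frac pR\Bigr)^T-\Bigl(1-\frac pR-\frac{qp}4\Bigr)^T\ge\Bigl(1-\frac pR\Bigr)^T\bigl(1-e^{-Tqp/4}\bigr)\ge c\min\{1,Tqp\}.
\]
Finally, $Tqp=\min\{qT,\,qTdL/(50b),\,qR\}$. The second term is at least $cq\bar u/\log\bar u$. The third is at least $\min\{q\bar u,1\}$, because $qm=b\ge1$. This proves (iii). \qed

\end{document}
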